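# SPARSE REGRESSION AND HYPERBOLICITY CONES FROM ONE FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shu studied the expected least squares error when the columns of a data matrix are selected by a weighted determinantal point process. He showed that this error is given by a ratio of two values of a polynomial, and that it is the optimum of a convex program when the polynomial is hyperbolic. We derive both statements from one factorization, which comes from the determinant of a diagonal matrix. The ratio formula is its value at $-1$, and the convex program reduces to taking the largest of $k$ numbers. The proof inverts no matrices and uses no convexity or boundary theory of hyperbolicity cones.

## 1. Introduction

Sparse linear regression asks which $k$ columns of a matrix $A\in\mathbb R^{m\times n}$ best explain a vector $b\in\mathbb R^m$. The problem is NP-hard, and Shu [9] proposed a heuristic that scores a partial selection by the average error of its completions. His main result gives two exact descriptions of this score. Our purpose is to give a simpler proof of that result.

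For $S\subseteq[n]$, write $A_S$ for the columns of $A$ indexed by $S$, and $X|_S$ for the corresponding principal submatrix of a symmetric matrix $X$. Set

$$\ell(A_S,b)=\min_x\|A_Sx-b\|^2,\qquad G=A^\intercal A.$$

Fix $1\le k\le n$, weights $a_S\ge0$ for $S\in\binom{[n]}k$, and a set $T\subseteq[n]$ with $|T|\le k$. Draw $S$ with probability proportional to $a_S\det(G|_S)$, and define

$$\eta=\mathbb E[\ell(A_S,b)\mid T\subseteq S],\qquad p(X)=p_{\vec a,T}(X)=\sum_{S\in\binom{[n]}k:\,T\subseteq S}a_S\det(X|_S).$$

The expectation is defined exactly when $p(G)>0$, and we assume this throughout. The matrix $G$ may be singular.

The result has two parts, Theorems 2.1 and 3.3 of [9]. The first is the formula

$$\eta=\|b\|^2+1-\frac{p(G+A^\intercal bb^\intercal A)}{p(G)}.\tag{1.1}$$

(The denominator is misprinted in [9], with $AA^\intercal$ in place of $G$.) The second says that if $p$ is hyperbolic with respect to $I$, with closed hyperbolicity cone $\Lambda(p)$, then

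$$\eta=\max\{\|b\|^2-y:\ yG-A^\intercal bb^\intercal A\in\Lambda(p)\}.\tag{1.2}$$

In [9] these come from two separate calculations. The first combines the matrix determinant lemma with the inverse Gram matrix formula for least squares. The second places the optimum on the boundary of $\Lambda(p)$, finds the multiplicity of the root $y=0$ of $p(yG-A^\intercal bb^\intercal A)$, solves for the two remaining coefficients, and compares the nonzero root with (1.1). A complete argument along those lines must also treat singular submatrices, the existence of an optimum, and a possible optimum at $y=0$.

We keep Shu's univariate polynomial, but factor it one minor at a time in a basis adapted to $b$. The expectation then appears directly as a root, and this replaces both calculations. The same factorization applies to every inequality defining $\Lambda(p)$, so the program can be solved by inspection, degenerate cases included.

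Several related results should be mentioned. With equal weights, the distribution is the volume sampling of Deshpande, Rademacher, Vempala and Wang [5]. Deshpande and Rademacher [4, Lemma 21] computed its conditional expected error when the target is $A$ itself, and Cai, Xu and Xu [2] studied expected characteristic polynomials for general targets. Shu [10, Theorems 4.1 and 4.3] also gives a version of the result with a largest root in place of the conic optimum, which is likewise immediate from our Lemma 2.1. Brändén [1, proof of Theorem 3.1 and Lemma 3.4] describes where a line in a rank one direction leaves a general hyperbolicity cone, using Gårding's theory [6]. Our proof relies on none of these results.

Section 2 contains the factorization and the proof of (1.1). Section 3 contains the proof of (1.2).

## 2. A Formula for $\eta$

### 2.1. Factoring Linear Principal Minor Polynomials.

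Put

$$M_y=A^\intercal(yI-bb^\intercal)A=yG-A^\intercal bb^\intercal A,\qquad r_S=\|b\|^2-\ell(A_S,b).$$

By Pythagoras' theorem, $r_S$ is the squared length of the projection of $b$ onto the column span of $A_S$.

A *linear principal minor* (lpm) polynomial of degree $j$ has the form $q(X)=\sum_{|S|=j}w_S\det(X|_S)$. If all $w_S\ge0$ and $q(G)>0$, we let

$$\mu(q)=\frac1{q(G)}\sum_{|S|=j}w_S\det(G|_S)\,r_S\ \ge 0$$

be the mean of $r_S$ under the associated distribution.

**Lemma 2.1.** *Let $q$ be an lpm polynomial of degree $j\ge1$ with nonnegative coefficients and $q(G)>0$. Then*

$$q(M_y)=q(G)\,y^{j-1}\,(y-\mu(q)).$$

*Proof.* By linearity it is enough to show that, for $|S|=j$,

$$\det(M_y|_S)=\det(G|_S)\,y^{j-1}(y-r_S).$$

If the columns of $A_S$ are dependent, both sides vanish. Otherwise, choose an orthonormal basis of their span such that the projection of $b$ is a multiple of the first basis vector. Write $A_S=QC$, where the columns of $Q$ are this basis and $C$ is square. Then $Q^\intercal b=(\pm\sqrt{r_S},0,\dots,0)^\intercal$, so

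$$M_y|_S=C^\intercal\operatorname{diag}(y-r_S,y,\dots,y)\,C,\qquad G|_S=C^\intercal C.$$

Now take determinants. □

### 2.2. The Expected Error.

Conditioning on $T\subseteq S$ amounts to setting the weights of all other sets to zero. Hence

$$\eta=\|b\|^2-\mu(p).$$

**Theorem 2.2.** *If $p(G)>0$, then (1.1) holds.*

*Proof.* Take $q=p$ and $y=-1$ in Lemma 2.1. Cancelling $(-1)^k$ gives $p(G+A^\intercal bb^\intercal A)=p(G)(1+\mu(p))$. □

**Remark 2.3.** To compute $\eta$ from (1.1), one must evaluate $p_{\vec a,T}$. The Schur complements used for this in [9] can be replaced by scaling and interpolation, a standard device for constrained determinantal processes [3]. Let $h=|T|+1$ and $\theta=e^{\pi i/h}$. Let $D$ be diagonal, with entries $\theta$ on $T$ and $1$ elsewhere. Then

$$p_{\vec a,T}(X)=\frac1h\sum_{s=0}^{h-1}\theta^{2s}\,p_{\vec a,\varnothing}(D^sXD^s).$$

Indeed, on the right the term $a_S\det(X|_S)$ is multiplied by $\frac1h\sum_s\theta^{2s(1+|S\cap T|)}$, which is $1$ if $T\subseteq S$ and $0$ otherwise. So $2(|T|+1)$ evaluations of $p_{\vec a,\varnothing}$ at complex symmetric matrices determine $\eta$. When all weights are $1$, each evaluation is, up to sign, a coefficient of a characteristic polynomial.

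## 3. The Hyperbolic Program

### 3.1. Inequalities for the Cone.

Expand

$$p(X+tI)=\sum_{j=0}^k p_j(X)\,t^{k-j},$$

so that $p_0=p(I)>0$ and $p_k=p$. We call $p$ *hyperbolic with respect to $I$* if, for every real symmetric $X$, there are real numbers $\lambda_1,\dots,\lambda_k$ with

$$p(X+tI)=p(I)\prod_{i=1}^k(t+\lambda_i).$$

The *closed hyperbolicity cone* $\Lambda(p)$ consists of those $X$ for which every $\lambda_i\ge0$.

This is the standard definition, and the one intended in [9]. The condition printed there, that $p(X+tI)\ge0$ for all $t\ge0$, has to be read as $p(X+tI)>0$ for all $t>0$. Otherwise $-I$ would lie in the cone of the $2\times2$ determinant.

We use two familiar consequences of the definition (see, for example, [8]).

**(a)** $X\in\Lambda(p)$ if and only if $p_j(X)\ge0$ for $j=1,\dots,k$.

**(b)** If $X\in\Lambda(p)$ and $p_j(X)=0$ for some $j$, then $p(X)=0$.

For (a), nonnegative $\lambda_i$ give nonnegative coefficients, and a nonzero polynomial with nonnegative coefficients has no positive root. For (b), if $p(X)\neq0$ then every $\lambda_i$ is positive, and hence so is every coefficient.

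### 3.2. Solving the Program.

**Theorem 3.1.** *If $p$ is hyperbolic with respect to $I$ and $p(G)>0$, then the least $y$ with $M_y\in\Lambda(p)$ is $\mu(p)$. Consequently (1.2) holds.*

*Proof.* Expanding each $\det(X|_S+tI)$ in powers of $t$ gives

$$p_j(X)=\sum_{S\supseteq T}a_S\sum_{R\subseteq S,\ |R|=j}\det(X|_R),$$

an lpm polynomial with nonnegative coefficients. Since $p(G)>0$, some $S\supseteq T$ with $a_S>0$ indexes independent columns. So do its subsets, and therefore $p_j(G)>0$. Write $\mu_j=\mu(p_j)$, so that $\mu_k=\mu(p)$. By (a) and Lemma 2.1,

$$M_y\in\Lambda(p)\iff y^{j-1}(y-\mu_j)\ge0\quad\text{for } j=1,\dots,k.\tag{3.1}$$

*The value $\mu_k$ is feasible.* The number $y=\max_j\mu_j$ satisfies all the inequalities in (3.1), one of them with equality. By (b), the last is then an equality, so $y=0$ or $y=\mu_k$. Since $0\le\mu_k\le y$, in both cases $y=\mu_k$.

*No smaller value is feasible.* Let $y$ satisfy the inequalities in (3.1). The first gives $y\ge\mu_1\ge0$. If $y>0$, the last gives $y\ge\mu_k$. If $y=0$, then $\mu_1=0$. This means that $b$ is orthogonal to every column of $A_S$ whenever $S\supseteq T$ and $a_S>0$, so $\mu_k=0=y$. □

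This completes the proof of Shu's result.

**Remark 3.2.** Lemma 2.1 also explains the result in terms of Gårding's theorem [6], which says that $p$ is hyperbolic with respect to every interior point of $\Lambda(p)$, with the same cone. The matrix $G$ is such a point, since every $p_j(G)>0$. The roots of $t\mapsto p(M_y+tG)=p(M_{y+t})$ are $\mu(p)-y$ and $k-1$ copies of $-y$. They are all nonpositive exactly when $y\ge\mu(p)$.

### 3.3. Equal Weights.

The introduction of [9] announces (1.2) for

$$c^n_{T,k}(X)=\sum_{S\in\binom{[n]}k:\,T\subseteq S}\det(X|_S),$$

with "minimize" printed for "maximize". This case is covered by Theorem 3.1, because $c^n_{T,k}$ is hyperbolic. We include the standard verification for completeness.

**Lemma 3.3.** *The polynomial $c^n_{T,k}$ is hyperbolic with respect to $I$.*

*Proof.* Let $X$ be real symmetric, and let $Z=X+tI$ with $\operatorname{Im}t>0$. Since nonreal roots come in conjugate pairs, it suffices to show that $c^n_{T,k}(Z)\ne0$. Let $E$ be diagonal, with entries $0$ on $T$ and $1$ elsewhere, and put

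$$f(s)=\det(Z+sE)=\sum_{T\subseteq S\subseteq[n]}\det(Z|_S)\,s^{n-|S|}.$$

A complex symmetric matrix $W$ with positive definite imaginary part is nonsingular, because $\operatorname{Im}(u^*Wu)>0$ for $u\ne0$. Applied to $Z|_T$ and $Z+sE$, this shows that $f$ has degree $n-|T|\ge n-k$ and that all its roots lie in the open lower half plane. By the Gauss–Lucas theorem, any roots of the nonzero polynomial $f^{(n-k)}$ lie there too. Thus $(n-k)!\,c^n_{T,k}(Z)=f^{(n-k)}(0)\ne0$. □

With equal weights, Remark 2.3 also recovers the $O(kn^\omega)$ operation count of [9] for computing $\eta$ from $G$, $A^\intercal b$ and $\|b\|^2$. Here $\omega>2$ is any admissible exponent for matrix multiplication, and we use the fact that a characteristic polynomial can be computed in $O(n^\omega)$ field operations [7].
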